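# Searching for polarization within a volume budget: the optimal exponent is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polarization search asks for two antagonistic groups in a signed graph that contain given seed nodes and have at most $k$ times their volume. Let $h$ be the least signed bipartiteness ratio of such a community. Xiao, Ordozgoiti and Gionis find a community of ratio $O(\sqrt h)$, with no guarantee that it contains the seeds or respects the volume budget.

We satisfy both constraints exactly and, for every fixed $k$, lower the ratio to $O(h^{2/3}\log^{1/3}(2/h))$. The algorithm reads only a part of the graph proportional to the budget. A second algorithm has a guarantee with no factor depending on $k$ alone, and gives a logarithmic approximation on unweighted graphs. Under the Small-Set Expansion Hypothesis, our bounds are optimal up to an absolute constant as a function of $h$, $k$ and the relative size of the budget.

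## 1 Introduction

A polarized community in a signed graph consists of two *bands*. Edges are mostly positive inside each band and mostly negative between them, and few edges leave the community. The signed bipartiteness ratio $\beta\in[0,1]$ measures the distance from this ideal.

Xiao, Ordozgoiti and Gionis [1] posed the problem of minimizing $\beta$ over communities whose bands contain seed sets $S_1,S_2$ and whose volume is at most $K=k\operatorname{vol}(S_1\cup S_2)$. We call these communities *feasible* and write $h$ for the optimum. Theorem 2 of [1] finds a community with $\beta=O(\sqrt h)$.

**Motivation.** That theorem leaves two questions open. The first is whether the answer can be made feasible. The guarantee does not tie the output to the query, and the global eigenvector, which ignores the seeds, meets the same bound. The second is whether the square root inherited from Cheeger's inequality is necessary.

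**Contributions.** We answer both questions. Define
$$F(h,k)=kh+\Big(kh^2\ln\big(2+\tfrac1{k^2h}\big)\Big)^{1/3},\qquad F(0,k)=0 .$$

- A strongly local algorithm finds a feasible community with $\beta=O(F(h,k))$. This is $O(\sqrt h)$ when $k^2h\le1$ and $o(\sqrt h)$ when $k^2h\to0$.
- A global algorithm finds a feasible community with $\beta=O\big(\sqrt{h\ln(2+\operatorname{vol}(V)/K)}\big)$. On unweighted graphs it can also achieve $O(h\log 2K)$.
- The better of the first two bounds is optimal under the Small-Set Expansion Hypothesis, logarithms included.

If the output may exceed the budget, as in [1], we obtain $O(\min\{kh,\sqrt h\})$ for every $k$, with the seeds included.

The exponent comes from a trade-off. We charge a price $h/\varepsilon$ per unit of volume and solve the priced problem exactly. If the solution fits the budget, its ratio is $O(kh/\varepsilon)$. Otherwise we use the fact that it lies inside an optimal community except for volume $\varepsilon K$. Removing the excess then adds only $O(\sqrt{h\varepsilon\ln(1/\varepsilon)})$ to the ratio. Balancing the two cases gives $F$.

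### 1.1 Related work

**Local community detection.** The method of [1] extends that of Mahoney et al. [12] for unsigned graphs. Bühler et al. [6] enforce seed and volume constraints, without an approximation guarantee. Flow-based methods reward overlap with a reference set [3], can be strongly local [13, 20], and can enforce seed inclusion [21], but they impose no exact budget. Our exploration step follows the grow-and-resolve scheme of [20].

**Size-constrained cuts.** Pricing volume is the approach of Hayrapetyan et al. [9], whose guarantees are bicriteria. Räcke's trees [14] give $O(\log n)$-approximations for unsigned cuts with exact size constraints. Small-set expansion algorithms [2, 5, 16] allow a constant-factor violation of the size bound. Our Claim 3 is a signed version of the result of Raghavendra, Steurer and Tetali [16], and repeated removal of small sets appears in [5]. Our lower bounds start from a theorem of Raghavendra, Steurer and Tulsiani [17].

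**Bipartiteness ratio.** Trevisan [19] introduced the ratio, and Atay and Liu [4] extended it to signed graphs. Local algorithms [10, 11] give square-root guarantees from suitable starting nodes. Soma et al. [18] give an $O(\log n)$-approximation when all edges are negative and there are no seeds or budget. We know of no earlier approximation guarantee for a feasible solution to the problem of [1].

## 2 Problem formulation

**Signed graphs.** The graph has $n$ nodes. Each edge $uv$ has a sign $\sigma_{uv}=\pm1$ and a positive integer weight $w_{uv}$, written in binary. Weighted degrees $d(u)$ are positive, and $\operatorname{vol}(A)=\sum_{u\in A}d(u)$. We allow positive loops, which affect only degrees. The weight of the edges between disjoint sets $A,B$ is $w(A,B)$.

**Measuring polarization.** A community is a vector $x\in\{-1,0,1\}^V$, with bands $x^{-1}(1)$ and $x^{-1}(-1)$. Put
$$c(x)=\sum_{uv\in E}w_{uv}|x_u-\sigma_{uv}x_v|,\qquad \operatorname{vol}(x)=\operatorname{vol}(\operatorname{supp}x),\qquad \beta(x)=\frac{c(x)}{\operatorname{vol}(x)} .$$
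This is the ratio of [1, 4]. Counting a negative edge inside a band once rather than twice would change it by at most a factor of two. We write $c_W$ for the sum over edges with both ends in $W$.

**Seed nodes.** Let $S_1,S_2$ be disjoint, with $S=S_1\cup S_2\neq\emptyset$. A community is *seeded* if it equals $1$ on $S_1$ and $-1$ on $S_2$.

**Problem (LocalPolar-Discrete [1]).** Given a rational $k\ge1$, minimize $\beta(x)$ over seeded $x$ with $\operatorname{vol}(x)\le K=k\operatorname{vol}(S)$.

Fix an optimal solution $x^*$ and let $C^*=\operatorname{supp}x^*$. Then $c(x^*)\le hK$.

We need two standard facts about $c$. Let $x\sqcap y$ keep the entries on which $x$ and $y$ agree and be zero elsewhere. Let $x\sqcup y=\operatorname{sign}(x+y)$. Both are seeded if $x$ and $y$ are, and their sum is $x+y$.

**Claim 1.** *The following hold for $c$ and for its restriction to any set of edges.*

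*(a) $c(x\sqcap y)+c(x\sqcup y)\le c(x)+c(y)$.*

*(b) For $\lambda>0$, the sum of $c(y)+\lambda\operatorname{vol}(y)$ and any affine function of $y$ can be minimized over seeded $y$ in polynomial time.*

*Proof.* (a) The entries of $x\sqcap y$ and $x\sqcup y$ are $f_1(x_u+y_u)$ and $f_2(x_u+y_u)$, where $f_1,f_2$ are odd, nondecreasing, and sum to the identity. For an edge $uv$, put $a=x_u+y_u$ and $b=\sigma_{uv}(x_v+y_v)$. Then
$$|f_1(a)-f_1(b)|+|f_2(a)-f_2(b)|=|a-b|\le|x_u-\sigma_{uv}x_v|+|y_u-\sigma_{uv}y_v| .$$

(b) Minimize over $y\in[-1,1]^V$ with the seeds fixed, reading $\operatorname{vol}(y)$ as $\sum_u d(u)|y_u|$. This is a linear program. For $t$ uniform in $(0,1]$, the map $a\mapsto\operatorname{sign}(a)\mathbf 1[|a|\ge t]$ is odd and nondecreasing, and has mean $a$. Applying it entrywise therefore preserves every term in expectation, so the best threshold is optimal. ∎

## 3 Theoretical analysis

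Our algorithms are randomized only in their running time. As is customary, we treat semidefinite programs as exactly solvable and Gaussians as exactly sampled. All implied constants in the theorems are absolute.

**Theorem 1 (Local approximation guarantee).** *One can find a feasible community with $\beta=O(F(h,k))$. The algorithm reads only the adjacency lists of nodes of total volume at most $3K$, and the degrees of their neighbors. Its expected time is polynomial in the encoding length of these data and of $k$.*

**Theorem 2 (Global approximation guarantee).** *In expected polynomial time one can find a feasible community with*

*(a) $\beta=O\big(\sqrt{h\ln(2+\operatorname{vol}(V)/K)}\big)$;*

*(b) $\beta=O(h\log 2K)$, if the graph is unweighted.*

*One can also find a seeded community, possibly over budget, with $\beta=O(\min\{kh,\sqrt h\})$.*

We use *SSE-hard* as in [17]. An SSE-hard problem is NP-hard if the Small-Set Expansion Hypothesis [15] holds.

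**Theorem 3 (Optimality).** *There are constants $c_0,\theta_0>0$ with the following property. Fix rationals $0<\theta\le\theta_0$ and $k\ge2$, and an integer $\Lambda\ge2$. Among instances with parameter $k$ and $\operatorname{vol}(V)\le\Lambda K$, it is SSE-hard to distinguish*
$$h\le\theta\qquad\text{from}\qquad h\ge c_0\min\big\{1,\ F(\theta,k),\ \sqrt{\theta\ln\Lambda}\big\}.$$

### 3.1 Proof of Theorem 1

We first solve the priced problem locally, and then remove any excess volume.

**Exploring the graph.** Maintain the set $R$ of nodes whose lists have been read, initially $S$. Let $c^R$ be the cost of the edges with at least one end in $R$. The procedure $\mathrm{Explore}(\lambda)$ repeats these steps:

1. Find a seeded minimizer $y$ of $c^R(y)+\lambda\operatorname{vol}(y)$. Only $R$ and its neighbors are involved.
2. If $\operatorname{supp}y\subseteq R$, return $y$.
3. Let $R'=R\cup\operatorname{supp}y$. Abort if $\operatorname{vol}(R')>2K$, and otherwise replace $R$ by $R'$.

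The set $R$ is kept between calls.

**Claim 2.** *Suppose calls are made in nonincreasing order of $\lambda>0$. A call with $\lambda\ge h$ does not abort, and it returns a seeded $y$ with*
$$c(y)+\lambda\operatorname{vol}(y)\le c(x^*)+\lambda\operatorname{vol}(x^*),\qquad \operatorname{vol}(\operatorname{supp}y\setminus C^*)\le c(x^*)/\lambda .$$

*Proof.* We prove the invariant
$$c^R(x)\ge\lambda\operatorname{vol}(R\setminus\operatorname{supp}x)\quad\text{for every seeded }x. \tag{1}$$
It holds for $R=S$ and survives a decrease of $\lambda$. Let $y$ be the minimizer in step 1. Minimality and (1) give, respectively,
$$c^R(x\sqcap y)-c^R(y)\ge\lambda\operatorname{vol}(\operatorname{supp}y\setminus\operatorname{supp}x),$$
$$c^R(x\sqcup y)\ge\lambda\operatorname{vol}\big(R\setminus(\operatorname{supp}x\cup\operatorname{supp}y)\big).$$
Adding these and using Claim 1(a), we get $c^{R'}(x)\ge c^R(x)\ge\lambda\operatorname{vol}(R'\setminus\operatorname{supp}x)$. This is (1) for $R'$.

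Taking $x=x^*$ gives $\operatorname{vol}(R'\setminus C^*)\le c(x^*)/\lambda\le K$. This rules out an abort and proves the second inequality of the claim. The first follows from minimality, because $c(y)=c^R(y)$ on return and $c^R(x^*)\le c(x^*)$. ∎

**Rounding vectors.** For vectors or scalars $p=(p_u)_{u\in W}$, define
$$Q(p)=\sum_{u\in W}d(u)\|p_u\|^2,\qquad \mathcal E(p)=\sum_{uv\in E,\ u,v\in W}w_{uv}\|p_u-\sigma_{uv}p_v\|^2 .$$
Call a set of nodes *$\eta$-aligned* if its vectors are nonzero and every two of them satisfy $|\cos|\ge1-\eta$. Call $p$ *$(m,\eta)$-spread* if every $\eta$-aligned set has volume at most $m$. If $u$ has the shortest vector in an $\eta$-aligned set, then the set is contained in
$$N_\eta(u)=\{v\in W:|\langle p_u,p_v\rangle|\ge(1-\eta)\|p_u\|^2\}. \tag{2}$$

The next claim is proved in Appendix A.1.

**Claim 3.** *Fix $\eta\in(0,\frac12]$. Let $p\ne0$ be $(m,\eta)$-spread, and let $\mathcal E(p)\le\varphi Q(p)$ with $\varphi>0$. In expected polynomial time one can find a nonzero $z\in\{-1,0,1\}^W$ that vanishes wherever $p$ does and satisfies*
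$$\operatorname{vol}(z)\le32m,\qquad c_W(z)\le O_\eta\Big(\sqrt{\varphi\ln(2+\operatorname{vol}(W)/m)}\Big)\operatorname{vol}(z).$$

**Restoring the budget.** We apply Claim 3 only to the nodes being discarded.

**Claim 4.** *Let $y$ be seeded with $\operatorname{vol}(y)>K$. Suppose we are given positive numbers $b\ge c(x^*)$ and $m\le K/300$ with $\operatorname{vol}(\operatorname{supp}y\setminus C^*)\le m$. Using only the lists of $\operatorname{supp}y$, one can find in expected polynomial time a feasible $y'$ with*
$$\beta(y')=O\Big(\frac{c(y)+\sqrt{bm\ln(K/m)}}{K}\Big).$$

*Proof.* Start with $W=\operatorname{supp}y$. We delete nodes while the excess $r=\operatorname{vol}(W)-K$ is positive. At any such time, the set $T=W\setminus C^*$ avoids the seeds and satisfies
$$r\le\operatorname{vol}(T)\le m,\qquad w(T,W\setminus T)\le b .$$

Treat all edges inside $W$ as positive. For each $s\in\{r,2r,4r,\dots\}$ with $s\le m$, consider the semidefinite system
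$$p_u=0\ \ (u\in S),\qquad \mathcal E(p)\le b,\qquad Q(p)\ge s,\qquad \sum_{v\in W}d(v)|\langle p_u,p_v\rangle|\le2s\|p_u\|^2\ \ (u\in W).$$
The indicator of $T$ solves it when $s\le\operatorname{vol}(T)\le2s$, so one of these systems is solvable. Take any solvable one and any solution.

The last constraint gives $\operatorname{vol}(N_{1/2}(u))\le4s$ whenever $p_u\ne0$. Hence $p$ is $(4s,\frac12)$-spread. Since $\operatorname{vol}(W)\le2K$, the support of the vector from Claim 3 is a nonempty set $A\subseteq W\setminus S$ with
$$\operatorname{vol}(A)\le128s,\qquad w(A,W\setminus A)\le C\psi(s)\operatorname{vol}(A),\qquad \psi(s):=\sqrt{(b/s)\ln(K/s)},$$
where $C$ is an absolute constant. Delete $A$ from $W$ and repeat.

On $(0,m]$, the function $\psi(s)$ decreases and $s\psi(s)$ increases. Every step except the last has $\operatorname{vol}(A)<r\le s$, so it cuts weight at most $C\int_{r-\operatorname{vol}(A)}^r\psi$. These intervals have disjoint interiors, and
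$$\int_0^m\psi(s)\,ds\le m\psi(m)\int_0^1\sqrt{\frac{1+\ln(1/t)}{t}}\,dt=O(m\psi(m)).$$
The last step cuts at most $128Cs\psi(s)\le128Cm\psi(m)$, and it leaves volume at least $K-128m\ge K/2$.

Let $y'$ be $y$ restricted to the final set $W$. It is feasible, and $c(y')\le c(y)+O(m\psi(m))$. ∎

*Proof of Theorem 1.* If $h=0$, propagating signs from $S$ through its connected components gives an optimal solution. We try this first, and stop if there is a conflict or the discovered volume exceeds $K$.

Otherwise $1/K\le h\le1$. For each power of two $g\in[1/K,1]$, put $\ell=\ln(2+1/(k^2g))$. Let $\varepsilon$ be the largest power of two not exceeding
$$\min\{1/300,\ (k^2g/\ell)^{1/3}\},$$
and put $\lambda=g/\varepsilon$. Call Explore on these values in nonincreasing order of $\lambda$, stopping at the first abort.

Consider the guess with $h\le g<2h$. By Claim 2, its call is reached and returns $y$ with $c(y)+\lambda\operatorname{vol}(y)\le(g+\lambda)K$.

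If $\operatorname{vol}(y)\le K$, then $y$ is feasible. Since $\operatorname{vol}(y)\ge K/k$,
$$\beta(y)\le2kg/\varepsilon=O(F(g,k)).$$

If $\operatorname{vol}(y)>K$, then $c(y)\le gK$. By Claim 2, we may apply Claim 4 with $b=gK$ and $m=\varepsilon K$. As $\ln(1/\varepsilon)=O(\ell)$, the resulting ratio is
$$O\big(g+\sqrt{g\varepsilon\ell}\big)=O\big(g+(kg^2\ell)^{1/3}\big)=O(F(g,k)).$$

Finally, $F(g,k)\le2F(h,k)$. We process all guesses in this way, abandon a guess if no system in Claim 4 is solvable, and return the best feasible result. The initial search reads volume at most $K$, and all calls to Explore together read volume at most $2K$. ∎

### 3.2 Proof of Theorem 2

The factor $k$ arises when the priced solution is much smaller than $x^*$. We enlarge such a solution by adding pieces of low ratio. The difficulty is that a piece may not fit the budget. We show that either a small piece can be found, or we learn a large part of $x^*$.

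Assume $h>0$. By trying all powers of two, we may assume that we know $g$ and $M$ with $h\le g<2h$ and $M\le\operatorname{vol}(x^*)\le2M$. The procedures below halt in expected polynomial time for wrong guesses too, and we keep the best feasible output.

Set $\lambda=600g$ and $\eta=10^{-6}$, and write $\langle a,y\rangle_d=\sum_ud(u)a_uy_u$. An *anchor* is a community $a$ with
$$\operatorname{vol}(a)\ge K/64,\qquad\langle a,x^*\rangle_d\ge(1-2\eta)\operatorname{vol}(a).$$

**Claim 5.** *Given an anchor, one can find in polynomial time a seeded $y$ with $c(y)\le2\lambda K$, $\operatorname{vol}(y)\ge K/128$ and $\operatorname{vol}(\operatorname{supp}y\setminus C^*)\le K/300$.*

*Proof.* The function $\Delta(y)=\operatorname{vol}(a)-\langle a,y\rangle_d$ is affine and is nonnegative on communities. An anchor has volume at most $2K$, so $256\Delta(x^*)\le1024\eta K\le K/600$. Also $c(x^*)/\lambda\le K/600$.

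Let $y$ be a seeded minimizer of
$$L(y)=c(y)/\lambda+\operatorname{vol}(y)+256\Delta(y).$$
Then $L(y)\le L(x^*)\le2K$. Hence $c(y)\le2\lambda K$ and $\operatorname{vol}(y)\ge\operatorname{vol}(a)-\Delta(y)\ge K/128$.

For $z=y\sqcap x^*$, Claim 1(a) gives $c(z)\le c(y)+c(x^*)$. The identity $z+(y\sqcup x^*)=y+x^*$ gives $\Delta(z)\le\Delta(y)+\Delta(x^*)$. So $L(y)\le L(z)$ implies
$$\operatorname{vol}(\operatorname{supp}y\setminus C^*)\le\operatorname{vol}(y)-\operatorname{vol}(z)\le c(x^*)/\lambda+256\Delta(x^*)\le K/300 .\qquad∎$$

The next proof uses the round-or-cut method [8], with a variation: an added inequality may exclude $x^*$, but in that case it reveals an anchor.

**Claim 6.** *Let $\operatorname{vol}(V\setminus W)\le M/2$. In expected polynomial time one can find either a list of communities containing an anchor, or a nonzero community $z$ supported on $W$ with*
$$\operatorname{vol}(z)\le K/2,\qquad c_W(z)\le\Psi\operatorname{vol}(z),\qquad\Psi=O\Big(\sqrt{g\ln(2+\operatorname{vol}(V)/K)}\Big).$$

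*Proof.* Let $\mathcal X$ be the compact convex set of Gram matrices of vectors $(p_u)_{u\in W}$ such that
$$\|p_u\|\le1,\qquad p_u=0\text{ if }d(u)>2M,\qquad\mathcal E(p)\le4gM,\qquad Q(p)\ge M/2 .$$
It contains the Gram matrix $X^*$ of $x^*|_W$, because $\mathcal E(x^*|_W)\le2c(x^*)$. Put $\xi=1/(4\sqrt n)$.

While $\mathcal X$ is nonempty, take its element $X$ of least Frobenius norm, with vectors $p$. Suppose some $u$ has $\|p_u\|\ge\xi$ and $\operatorname{vol}(N_\eta(u))>K/64$. Set $a_v=\operatorname{sign}X_{uv}$ on $N_\eta(u)$ and $a_v=0$ elsewhere. Add $a$ and $-a$ to the list, and restrict $\mathcal X$ to the matrices $Y$ with
$$\frac1{\operatorname{vol}(a)}\sum_vd(v)a_vY_{uv}-(1-2\eta)Y_{uu}\le0. \tag{3}$$

The left side is $2$-Lipschitz in the Frobenius norm and is at least $\eta\xi^2$ at $X$. Since $X$ had least norm in a convex set containing the next minimizer $X'$,
$$\|X'\|_F^2\ge\|X\|_F^2+\|X'-X\|_F^2\ge\|X\|_F^2+\eta^2\xi^4/4 .$$
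Squared norms are at most $n^2$, so there are $O(n^4)$ rounds.

If $\mathcal X$ becomes empty, then $X^*$ violates some inequality (3). In that case $x_u^*\neq0$, and the listed vector $x_u^*a$ is an anchor.

Otherwise we reach vectors with
$$\operatorname{vol}(N_\eta(u))\le K/64\quad\text{whenever }\|p_u\|\ge\xi. \tag{4}$$
Shorten each vector by $\xi$, replacing it by zero if it is shorter than that. Call the result $p'$. This map is odd and $1$-Lipschitz, so $\mathcal E(p')\le4gM$. The triangle inequality gives
$$\sqrt{Q(p')}\ge\sqrt{M/2}-\sqrt{2Mn\xi^2}=\sqrt{M/8}.$$
The surviving vectors keep their directions, so (2) and (4) show that $p'$ is $(K/64,\eta)$-spread. Apply Claim 3 with $\varphi=32g$. ∎

*Proof of Theorem 2.* Run $\mathrm{Explore}(\lambda)$ starting from $R=S$. By Claim 2, its output $y_0$ has $c(y_0)=O(gM)$ and $\operatorname{vol}(\operatorname{supp}y_0\setminus C^*)\le K/600$.

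If $\operatorname{vol}(y_0)>K$, Claim 4 with $b=gK$ and $m=K/300$ gives ratio $O(\sqrt g)$.

Otherwise start from $y=y_0$. While $\operatorname{vol}(y)<M/2$, apply Claim 6 to $W=V\setminus\operatorname{supp}y$ and add the returned piece to $y$. There are two outcomes.

*Some call returns a list.* Apply the procedure of Claim 5 to each member. For an anchor, the result is either feasible with ratio $O(g)$, or Claim 4 with the same $b,m$ makes it feasible with ratio $O(\sqrt g)$.

*Every call returns a piece.* Let the pieces be $z_i$, found in sets $W_i$. The final volume lies between $M/2$ and $K$. Charge each edge to the first of $y_0,z_1,z_2,\dots$ whose support it touches. If both ends lie in that support, its cost never changes. Otherwise it costs $w_{uv}$ there and at most $2w_{uv}$ at the end. Therefore
$$c(y)\le2c(y_0)+2\sum_ic_{W_i}(z_i)=O(g+\Psi)\operatorname{vol}(y).$$

This proves (a). Part (b) replaces the two rounding steps and is proved in Appendix A.2.

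For the last statement, $\mathrm{Explore}(g)$ gives a seeded community of ratio at most $2kg$. Part (a) with budget $\max\{K,\operatorname{vol}(V)\}$ gives one of ratio $O(\sqrt h)$, since raising the budget cannot raise the optimum. Take the better of the two. ∎

### 3.3 Proof of Theorem 3

Let $H$ be a weighted unsigned graph scaled to total volume one. Write $\mu$ for volume in $H$, and $\operatorname{cut}(T)$ for the weight leaving $T$.

**Proposition 1** (Theorem 3.5 of [17], with $\varepsilon+o(\varepsilon)$ bounded by $2\varepsilon$). *For all sufficiently small $\varepsilon>0$, all integers $q\ge2$ and all $\gamma>0$, it is SSE-hard to distinguish the following cases.*

- *Yes: some $T$ has $\mu(T)=1/q$ and $\operatorname{cut}(T)\le2\varepsilon/q$.*
- *No: every $T$ with $0<\mu(T)\le\frac12$ has $\operatorname{cut}(T)\ge\Pr[X\ge t>Y]-\gamma$. Here $X,Y$ are standard Gaussians with correlation $1-\varepsilon/2$, and $\Pr[X\ge t]=\mu(T)$.*

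Put $I(a)=a\min\{1,\sqrt{\varepsilon\ln(e/a)}\}$ and $I(0)=0$. On $(0,1]$, $I(a)$ increases and $I(a)/a$ does not increase. In the No case, for an absolute constant $c_1>0$,
$$\operatorname{cut}(T)\ge c_1I\big(\min\{\mu(T),1-\mu(T)\}\big)-\gamma. \tag{5}$$
To see this, assume by symmetry that $a=\mu(T)\le\frac12$, and let $\tau=\min\{\sqrt\varepsilon,1/(1+t)\}$. Standard Gaussian tail bounds give $\Pr[t\le X\le t+\tau]=\Omega(\tau(1+t)a)$ and $1+t=\Omega(\sqrt{\ln(e/a)})$. Given such an $X$, the variable $Y$ has mean at most $t+\sqrt\varepsilon$ and variance at least $\varepsilon/2$. So $Y<t$ with constant probability.

We use two reductions. In both, the edges of $H$ are positive, and all weights are scaled to integers at the end.

**Case $k^2\theta\ge1$.** Here $F(\theta,k)=O(k\theta)$. Take $q=\Lambda$, $\varepsilon=\theta/4$ and $K=k/((k-1)q)$.

Add two nodes not adjacent to $H$, one forming $S_1$ and the other $S_2$. Join them by a positive edge of weight $\omega=\frac K4\min\{\theta,1/k\}$, and add loops so that $\operatorname{vol}(S)=K/k$. Then $\operatorname{vol}(V)=1+K/k\le\Lambda K$. A seeded community is feasible exactly when its support in $H$ has measure $a\le1/q$.

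In the Yes case, the seeds together with $T$ have volume $K$ and cost at most $2\omega+2\varepsilon/q\le\theta K$.

In the No case, choose $\gamma=\omega$. By (5), every feasible community has
$$\beta\ge\frac{\omega+c_1I(a)}{K/k+a}=\Omega\big(\min\{1,\ k\theta,\ \sqrt{\theta\ln\Lambda}\}\big).$$

**Case $k^2\theta<1$.** Put
$$\delta=k^2\theta,\qquad\ell=\ln(2+1/\delta),\qquad q=\lceil(\ell/\delta)^{1/3}\rceil\ge2,\qquad\varepsilon=\theta q/6 .$$
Then $\ln(eq)=\Theta(\ell)$ and $k\varepsilon\ell=O(\sqrt\theta\,\delta^{1/6}\ell^{4/3})=O(\sqrt\theta)$. So if $\theta_0$ is small enough, Proposition 1 applies, $k\varepsilon\le\frac12$, and $\varepsilon\ln(eq)\le1$.

Add one node forming $S_1$, and let $S_2=\emptyset$. Join the seed to each node $u$ of $H$ by a positive edge of weight $\varepsilon\mu(u)$. With a loop, raise the seed's degree from $\varepsilon$ to
$$d_0=\frac{(1+\varepsilon)(1-1/q)}{k-1}\in\Big[\frac1{2k},\frac4k\Big].$$
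Now $K=kd_0\in[\frac12,4]$ and $\operatorname{vol}(V)\le2K$. A seeded community whose support in $H$ has measure $a$ has volume $d_0+(1+\varepsilon)a$. It is feasible exactly when $a\le1-1/q$.

In the Yes case, the indicator of $V\setminus T$ has volume $K$ and cost at most $3\varepsilon/q=\theta/2$. Thus $h\le\theta$.

In the No case, choose $\gamma=\varepsilon/(2q)$. The edges at the seed cost at least $\varepsilon(1-a)$. By (5), a feasible community therefore costs at least
$$\varepsilon(1-a)/2+c_1I(\min\{a,1-a\}).$$
If $a\ge\frac12$, its ratio is at least $c_1I(1/q)/4$. If $a<\frac12$, then $I(a)\ge2aI(\frac12)\ge2aI(1/q)$, so its ratio is at least
$$\frac{\varepsilon/4+c_1I(a)}{4/k+2a}\ge\min\{k\varepsilon/16,\ c_1I(1/q)\}.$$
Both $k\varepsilon$ and $I(1/q)=\Theta(\sqrt{\theta\ell/q})$ are $\Theta((k\theta^2\ell)^{1/3})$, which is $\Theta(F(\theta,k))$ in this case. ∎

The second reduction uses one seed and no negative edges. The exponent $2/3$ is therefore also optimal for the unsigned problem.

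### 3.4 The PriceAndTrim algorithm

We collect the steps behind Theorem 1.

```
Input: signed graph, seeds (S1, S2), parameter k
1  K ← k·vol(S);  R ← S
2  if sign propagation from S succeeds within volume K, return its result
3  for each triple (g, ε, λ) of Section 3.1, by nonincreasing λ:
4      y ← Explore(λ);  leave the loop if it aborts
5      if vol(y) > K, trim y as in Claim 4, with b = gK and m = εK
6      record y if it is feasible
7  return the recorded community of least β
```

Line 4 solves linear programs, and line 5 solves semidefinite programs on at most $2K$ nodes. The algorithm is thus heavier per explored node than the spectral method of [1], but it never examines the rest of the graph. We have not evaluated it experimentally.

## 4 Conclusion

For small $h$, $k\ge2$ and graphs of volume at most $\Lambda K$, the best polynomial-time guarantee for feasible local polarization search, as a function of $h$, $k$ and $\Lambda$, is
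$$\Theta\big(\min\{1,\ F(h,k),\ \sqrt{h\ln\Lambda}\}\big).$$
The upper bound is unconditional. The lower bound assumes the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Three questions remain. (i) Can Theorem 1 be achieved in time nearly linear in $K$? (ii) Does the exponent $2/3$ persist with more than two bands? (iii) What is achievable if each band must be connected?

## A Appendix

### A.1 Proof of Claim 3

Let $W_0=\{u:p_u\ne0\}$ and $\nu=2+\operatorname{vol}(W_0)/m$. Singletons in $W_0$ are aligned, so $\nu\le2+|W|$. Fix an odd integer $j\ge4/\eta$, and put $\tau=\sqrt{2\ln\nu}\ge1$.

For a standard Gaussian vector $\zeta$, define $\Phi(0)=0$ and
$$\Phi(a)=\|a\|\exp\big(\tau\langle\zeta,(a/\|a\|)^{\otimes j}\rangle-\tau^2\big),\qquad f_u=\Phi(p_u)-\Phi(-p_u).$$
The Gaussians needed can be sampled directly from their covariances $\cos^j(p_u,p_v)$. The Gaussian moment generating function gives
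$$\mathbb E\,\Phi(a)\Phi(b)=\|a\|\|b\|\,e^{-\tau^2(1-\cos^j(a,b))}. \tag{6}$$

**Mass and energy.** By (6), $\mathbb Ef_u^2=2(1-e^{-2\tau^2})\|p_u\|^2\ge\|p_u\|^2$. Since $1-s^j\le j(1-s)$ on $[-1,1]$,
$$\mathbb E(\Phi(a)-\Phi(b))^2\le(\|a\|-\|b\|)^2+2j\tau^2\|a\|\|b\|(1-\cos(a,b))\le j\tau^2\|a-b\|^2 .$$
Consequently $\mathbb EQ(f)\ge Q(p)$ and $\mathbb E\,\mathcal E(f)\le4j\tau^2\varphi Q(p)$.

**Small support.** For $u,v\in W_0$, put $\kappa_{uv}=\exp(-\tau^2(1-|\cos(p_u,p_v)|^j))$. By (6),
$$\mathbb E|f_uf_v|\le4\|p_u\|\|p_v\|\kappa_{uv}\le2(\|p_u\|^2+\|p_v\|^2)\kappa_{uv}.$$

Fix $u$, and consider the nodes $v$ with $|\cos(p_u,p_v)|\ge1-\eta/4$. Up to sign, their unit vectors are within $\sqrt{\eta/2}$ of that of $u$, and hence within $\sqrt{2\eta}$ of each other. They form an $\eta$-aligned set, of volume at most $m$. Every other $v$ has $|\cos|^j\le\frac12$, so $\kappa_{uv}\le1/\nu$. Thus $\sum_vd(v)\kappa_{uv}\le2m$, and $P=\sum_ud(u)|f_u|$ satisfies $\mathbb EP^2\le8mQ(p)$.

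Define
$$f'_u=\operatorname{sign}(f_u)\big(|f_u|-P/(32m)\big)_+ .$$
Its support has volume at most $32m$. Also $\mathcal E(f')\le\mathcal E(f)$ and $Q(f')\ge Q(f)-P^2/(16m)$. Hence $\mathbb EQ(f')\ge Q(p)/2$, and
$$Z=Q(f')-\frac{\mathcal E(f')}{16j\tau^2\varphi}\qquad\text{satisfies}\qquad\mathbb EZ\ge Q(p)/4 .$$

**Success probability.** We have $Z\le Q(f)$ and $\mathbb Ef_u^4\le2e^{4\tau^2}\|p_u\|^4=2\nu^8\|p_u\|^4$. Cauchy–Schwarz gives first $\mathbb EQ(f)^2\le2\nu^8Q(p)^2$, and then $\Pr[Z>0]\ge\nu^{-8}/32$. Resample until $Z>0$. At that point $f'\ne0$ and $\mathcal E(f')\le16j\tau^2\varphi Q(f')$.

**Sweep.** We finish with the signed Cheeger sweep [4, 19]. For $t>0$, let $z^t_u=\operatorname{sign}(f'_u)\mathbf 1[(f'_u)^2\ge t]$. Then $\int\operatorname{vol}(z^t)\,dt=Q(f')$, and
$$\int c_W(z^t)\,dt\le\sum_{uv\in E,\ u,v\in W}w_{uv}|f'_u-\sigma_{uv}f'_v|\,(|f'_u|+|f'_v|)\le\sqrt{2\mathcal E(f')Q(f')}.$$
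So some nonzero $z^t$ has $c_W(z^t)\le\sqrt{32j\tau^2\varphi}\,\operatorname{vol}(z^t)$. ∎

### A.2 Proof of Theorem 2(b)

Let the graph be unweighted. We replace the term $\sqrt{bm\ln(K/m)}$ in Claim 4 by $b\log2K$, and obtain $\Psi=O(g\log2K)$ in Claim 6. Every outcome in the proof of Theorem 2 then has ratio $O(g\log2K)$.

**Trimming.** We use the following result.

**Proposition 2** (Räcke [14]). *For an $N$-node graph, one can compute in polynomial time a distribution over polynomially many edge-weighted trees whose leaves are its nodes, with this property. For every node set $T$, the least weight of tree edges separating $T$ from the other leaves is at least $\operatorname{cut}(T)$ in each tree, and is $O(\log N)\operatorname{cut}(T)$ in expectation.*

Apply it, ignoring signs, to the graph induced by $B=\operatorname{supp}y$, which has at most $2K$ nodes. Volumes are polynomially bounded integers. So dynamic programming finds, in each tree, the cheapest $T\subseteq B\setminus S$ with $\operatorname{vol}(B)-K\le\operatorname{vol}(T)\le m$. The set $B\setminus C^*$ qualifies and has cut at most $b$. Deleting the best set found therefore adds $O(b\log2K)$ to the cost and leaves volume in $[K/2,K]$.

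**Finding a piece.** Give each $u\in W$ two copies $i=(u,\pm1)$, with $p_i=\pm p_u$ and $\pi_i=\|p_i\|^2$. Lift each edge $uv$ inside $W$ to the two edges joining $(u,s)$ to $(v,s\sigma_{uv})$, for $s=\pm1$. A set with at most one copy of each node encodes a community $z$, and exactly $c_W(z)$ lifted edges leave it.

In the definition of $\mathcal X$, also require a pseudometric $D\le2$ on the copies with
$$D(i,j)\ge\tfrac12\|p_i-p_j\|^2,\qquad D(i,j)\ge|\pi_i-\pi_j|,\qquad\sum_{ij\text{ lifted}}D(i,j)\le4gM .$$
For $x^*$, take $D(i,j)=|p_i-p_j|$. The set $\mathcal X$ remains compact and convex. So the iteration of Claim 6 again yields either a list containing an anchor, or vectors satisfying (4).

In the latter case, let $J=\{i:\pi_i\ge\xi^2\}$. Let $\rho$ be the shortest-path distance in the complete graph on $J$ with lengths $D(i,j)/\max\{\pi_i,\pi_j\}$.

Suppose $\rho(i,j)\le\eta/3$, and let $\bar\pi$ be the largest value of $\pi$ on a shortest path from $i$ to $j$. This path has $D$-length at most $\eta\bar\pi/3$. Hence $\bar\pi\le\pi_i+\eta\bar\pi/3$, which gives $\bar\pi\le2\pi_i$ and $D(i,j)\le2\eta\pi_i/3$. Therefore
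$$\langle p_i,p_j\rangle\ge\pi_i-\tfrac32D(i,j)\ge(1-\eta)\pi_i>0 .$$
By (4), every $\rho$-ball of radius $\eta/3$ encodes a community of volume at most $K/64$. In particular, it has at most $K$ points.

Partition $J$ by the method of Calinescu, Karloff and Rabani [7]. Choose a uniformly random order of $J$ and a uniform radius in $[\eta/12,\eta/6]$. Assign each point to the first center within that radius.

If $\rho(i,j)\le\eta/6$, at most $K$ centers can capture $i$ or $j$. The $l$-th closest center to the pair can be the first to capture one of them only if it precedes the closer centers. It captures exactly one only if the radius falls in an interval of length at most $\rho(i,j)$. So the pair is separated with probability at most
$$\sum_{l\le K}\frac{12\rho(i,j)}{\eta l}=O(\log2K)\,\rho(i,j).$$
For more distant pairs this bound is trivial.

For each $t\in(\xi^2,1]$, intersect every cluster with $\{i:\pi_i\ge t\}$. Sum over the resulting communities and integrate over $t$. The total volume is always at least $2(M/2-2Mn\xi^2)=3M/4$. A lifted edge $ij$ contributes expected cost at most
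$$|\pi_i-\pi_j|+2\min\{\pi_i,\pi_j\}\Pr[i,j\in J\text{ are separated}]=O(\log2K)\,D(i,j).$$
By Markov's inequality, with probability at least $\frac12$ one of these communities has $c_W(z)=O(g\log2K)\operatorname{vol}(z)$ with $z\neq0$. Repeat until this happens. ∎
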